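\documentclass[12pt,a4paper]{article}
\usepackage[margin=20mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Def}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Question}[Theorem]{Question}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}

\title{The price of digging the full depth in Alpern's Caching Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Alpern's Caching Game, a hider buries $k$ nuts in $n$ holes using total depth at most 1, and a searcher who can dig $h$ in total wants to find all of them. Cs\'oka discovered for two nuts that it can hurt the hider to use all the depth he has.

We determine the size of this effect for every $k\ge2$, up to absolute constant factors. If $h$ and $n/h$ are large enough in terms of $k$, then forcing the hider to dig exactly 1 multiplies the value of the game by $\Theta\big(k^{2/3}(\ln k)^{1/3}\big)$. In the same range, forcing him to dig at least $1-\eps$ multiplies it by $\Theta\big(\min\{k^{2/3}(\ln k)^{1/3},\ 1+1/(k\eps)\}\big)$.
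\end{abstract}

\section{Introduction}

A deeper nut takes longer to reach, so one expects a hider to spend his whole digging budget. Cs\'oka \cite{Cs} showed by a limit argument that this is false in Alpern's Caching Game. If the searcher knows the sum of the depths, then before she looks for the last nut she knows exactly how deep it is. For two nuts, Cs\'oka's bounds show that this raises her winning probability by at least 20 percent in the limit.

We ask how far this phenomenon goes. The extra information is a single number, however many nuts there are, so its effect might be bounded. We will see that it is not. With $k$ nuts, a large digging time and many more holes, the searcher gains a factor of order exactly $k^{2/3}(\ln k)^{1/3}$ (Theorem~\ref{main}). We also find how the gain disappears when the hider is allowed a little slack.

Here is an informal reason for the exponent. While collecting the other nuts, the searcher would like to leave many holes dug to just above the last nut, because she can then check them almost for free. But if a fraction $\eta$ of her holes stop at the same depth, then the placements she can find are statistically unusual, and the hider can avoid them. This distortion becomes detectable when $k\eta^3$ is of order $\ln k$, and her gain is $k\eta$. Subsection~\ref{hidersec} turns this into a strategy for the hider. The harder direction is a searching strategy that achieves this gain against \emph{every} placement, which takes Subsections~\ref{plansec}--\ref{mainplansec}.

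\section{Alpern's Caching Game with a lower bound on the depth}

\begin{Def}
Let $k,n$ be positive integers, $h\ge1$ a real number and $\eps\in[0,1]$. In the game $G_\eps(k,n,h)$, the hider puts each of $k$ nuts at a positive depth in one of $n$ holes. The \textbf{total depth} of this placement is the sum, over the occupied holes, of the depth of the lowest nut. It must lie in $[1-\eps,1]$. The searcher digs the holes from the top, adaptively, at most $h$ in total. She notices a nut when she reaches it, and she wins if she finds all $k$ nuts.
\end{Def}

Let $v_\eps=v_\eps(k,n,h)$ be the supremum of the winning probabilities that the searcher can guarantee. Then $v=v_1$ belongs to the original game, and $v_X=v_0$ belongs to the \textbf{extremal} game of \cite{Cs}. Clearly $v\le v_\eps\le v_X$. Our upper bounds come from explicit hiding strategies, so no minimax theorem is needed.

\subsection{Previous results}

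The game is due to Alpern, Fokkink, Lidbetter and Clayton \cite{AFLC}. Cs\'oka and Lidbetter \cite{CL} completed its solution for two nuts and at most four holes, and in all these cases $v_X=v$. For general parameters, we will use the following result.

\begin{Theorem}[Cs\'oka {\cite[Section 2.6]{Cs}}]\label{uniform}
Let the hider choose a uniform random $k$-element multiset of holes. Let the distances of the nuts from the previous nut in the same hole (or from the surface) be a uniform random point of $\{y\in\mathbb R_+^k:\sum y_i\le1\}$. Then the searcher wins with probability at most $h^k/\binom{n+k-1}{k}\le k!\,(h/n)^k$.
\end{Theorem}

P\'alv\"olgyi \cite{P} proved that $v=h^k/\binom{n+k-1}{k}$ if $h$ is an integer and $n$ is large. J\'anosik, Mikl\'os, Simon and Z\'olomy \cite{JMSZ} found the exact range of $n$ for $k\le3$. We only need a rough lower bound, which is a finite form of the searching strategy of \cite[Section 2.3]{Cs}.

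\begin{Lemma}\label{parallel}
Let $h_0=\lfloor h\rfloor-k\ge1$ and $n\ge kh$. The searcher has a strategy which, for every $j$, wins with probability at least $j!\,(h_0/n)^j$ against every placement with $j$ occupied holes.
\end{Lemma}

\begin{proof}
She takes $k$ disjoint random groups of $h_0$ holes. She digs the holes of the first group in parallel until a nut appears, digs that hole to depth 1, and moves on to the next group. With probability at least $j!\,(h_0/n)^j$, each of the first $j$ groups contains one occupied hole. In this case she finds everything in time at most $h_0+k$.
\end{proof}

Consequently, if $h$ and $n/h$ are large in terms of $k$, then
\begin{equation}\label{vorder}
\tfrac12\,k!\,(h/n)^k\le v\le k!\,(h/n)^k .
\end{equation}

Much less is known about $v_X$. In Cs\'oka's double limit game, where $h$ and $n/h$ tend to infinity and the value is divided by $(h/n)^k$, the value for two nuts is 2. For the extremal version he gives the lower bound $1+\sqrt2$ and expects about $2.8$. We know of no earlier quantitative comparison of $v_X$ and $v$ in this limit for $k\ge3$.

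\subsection{The price of extremality}

Throughout the paper, let
\[
\eta=\Big(\frac{\ln k}{k}\Big)^{1/3},\qquad K=k\eta=k^{2/3}(\ln k)^{1/3}.
\]
The letters $c$ and $C$ denote positive absolute constants which may change from line to line. Implied constants are also absolute, $o(1)$ refers to $k\to\infty$, and $1/0=\infty$.

\begin{Theorem}\label{main}
For every $k\ge2$ there is an $H(k)$ such that if $h\ge H(k)$ and $n/h\ge H(k)$, then for all $\eps\in[0,1]$,
\[
c\,\min\Big\{K,\ 1+\frac1{k\eps}\Big\}\ \le\ \frac{v_\eps(k,n,h)}{v(k,n,h)}\ \le\ C\,\min\Big\{K,\ 1+\frac1{k\eps}\Big\}.
\]
In particular, $v_X/v=\Theta\big(k^{2/3}(\ln k)^{1/3}\big)$ in this range.
\end{Theorem}

Thus a slack below $k^{-5/3}(\ln k)^{-1/3}$ is worth only a constant factor to the hider, while a slack of $1/k$ brings him within a constant factor of the original game. We deduce the theorem from one statement for each player.

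\begin{Proposition}\label{hider}
For all $n\ge k\ge2$ and $h\ge1$, the hider has an extremal strategy against which the searcher wins with probability at most $CKh^k/\binom nk$.
\end{Proposition}

\begin{Proposition}\label{searcher}
There are absolute constants $k_0$ and $\lambda_0>0$ such that if $k\ge k_0$, $k\eps\le\lambda_0$, and $h$ and $n/h$ are large in terms of $k$, then $v_\eps\ge c\min\{K,1/(k\eps)\}\,k!\,(h/n)^k$.
\end{Proposition}

\begin{proof}[Proof of Theorem~\ref{main}]
Proposition~\ref{hider} and \eqref{vorder} give $v_\eps\le v_X\le CKv$. The strategy of Theorem~\ref{uniform} has total depth at least $1-\eps$ with probability $1-(1-\eps)^k\ge k\eps/(1+k\eps)$. For $\eps>0$, conditioning on this event gives $v_\eps\le2\big(1+1/(k\eps)\big)v$.

If $k<k_0$ or $k\eps>\lambda_0$, then the minimum in the theorem is bounded by an absolute constant, and $v_\eps\ge v$ gives the lower bound. Otherwise it follows from Proposition~\ref{searcher} and \eqref{vorder}.
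\end{proof}

\subsection{The strategy of the hider}\label{hidersec}

The hider leaves a thin top layer empty, and below it he chooses random depths with a typical histogram. As in \cite{Cs}, we encode a placement by the times at which its nuts are found. The new point is that the last nut has a much shorter code.

\begin{proof}[Proof of Proposition~\ref{hider}]
If the hider puts the nuts at depth $1/k$ in a random $k$-set of holes, then a pure searching strategy finds at most $\binom{\lfloor hk\rfloor}{k}\le(eh)^k$ of these placements. This settles bounded $k$, so assume that $k$ is large. Let
\[
M=\lceil1/\eta\rceil,\qquad \ell=\lceil K\rceil,\qquad \rho_j=(1-1/k)^{j-1},\qquad Q=\frac{h^kk^{2k-2}}{(k-1)!}.
\]
Note that $1\le M\eta\le2$ and $\eta^2\ell\ge\ln k$.

\medskip\noindent\textbf{The placements.}
Measure depth in units of $1/(k^2+kM)$, and call depth $M+j$ \emph{level} $j$. The nuts go into different holes, at positive integer levels $z_1,\dots,z_k$ with $\sum z_i=k^2$. Such a placement is extremal.

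A \emph{window} is a set $I$ of $\ell$ consecutive positive integers whose first element is at most $k^2$. On a window, $\rho_j$ varies by at most $\ell/k\le2\eta$. Let $N_I$ be the number of $i$ with $z_i\in I$. Call the placement \emph{typical} if
\[
|N_I-\ell\rho_j|\le8\eta\ell\qquad\text{for every window $I$ and every $j\in I$.}
\]
The hider chooses a typical placement uniformly at random.

To count these, let the $z_i$ be independent with $\Pr(z_i=j)=\rho_j/k$. Then $N_I$ is binomial with mean $\sum_{j\in I}\rho_j\le\ell$. By Bernstein's inequality, it differs from its mean by more than $6\eta\ell$ with probability at most $2e^{-12\eta^2\ell}\le2k^{-12}$. On the other hand,
\[
\Pr\Big(\sum z_i=k^2\Big)=\frac1k\Pr\big(\mathrm{Bin}(k^2,1/k)=k\big)\ge\frac1{k(k^2+1)},
\]
and on this event all vectors $z$ are equally likely. So at least half of the placements are typical. Since $\binom{k^2-1}{k-1}\ge\frac12k^{2k-2}/(k-1)!$, there are at least $\frac14\binom nkQh^{-k}$ typical placements. It remains to show that a pure searching strategy finds only $O(KQ)$ of them.

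\medskip\noindent\textbf{A weighted count.}
Against these placements, a pure strategy is a decision tree. Each query asks whether a given hole has a nut at a given level $j\le k^2$, and the levels of a hole are queried in increasing order. (Simultaneous queries are put in any order.)

Let $P$ be a typical placement that is found. Let $w_j=hk\omega_j$ be the number of queries at level $j$, up to and including the one that finds the last nut, and write $\omega_I=\sum_{j\in I}\omega_j$. Then $\omega_1\ge\omega_2\ge\dots$. The top layer has been dug in $w_1$ holes, so $\sum w_j+Mw_1\le h(k^2+kM)$, that is,
\begin{equation}\label{budget}
\sum_j\omega_j\le k+M(1-\omega_1).
\end{equation}

Fix a window $I$ and $\theta\in\{\eta,-\eta\}$. Walk down the tree by answering each query at level $j$ positively with probability $p_j=(1+\theta\one_{j\in I})/(hk)$. As in Kraft's inequality, reaching the final nodes of different placements are disjoint events. Hence
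\[
\sum_P(hk)^{-k}(1+\theta)^{N_I}\prod_j(1-p_j)^{w_j}\le1 .
\]
Now use $\ln(1+t)\ge t-t^2$ for $|t|\le\frac12$, together with $N_I\le2\ell$, $\sum w_jp_j^2\le2$ and \eqref{budget}. We get
\begin{equation}\label{kraft}
\sum_P\exp\Big(\theta(N_I-\omega_I)-2\eta^2\ell-M(1-\omega_1)\Big)\le e^2(ehk)^k\le k^2Q,
\end{equation}
where the last step is Stirling's formula.

Let $x=\max_{j\le k^2}(\rho_j-\omega_j)/\eta$, so that $1-\omega_1\le x\eta$. Call $P$ \emph{exceptional} in the following two cases.

\textbf{Case 1.} $x\ge20$. Take $\theta=\eta$ and the window starting at a maximizing $j$. By monotonicity and typicality, $N_I-\omega_I\ge(x-8)\eta\ell$. So the exponent in \eqref{kraft} is at least $(x-10)\ln k-2x\ge10\ln k-40$.

\textbf{Case 2.} $x<20$, and $\omega_j\ge\rho_j+20\eta$ for some $\ell\le j\le k^2$. Take $\theta=-\eta$ and the window ending at $j$. Then $\omega_I-N_I\ge12\eta\ell$, and the exponent is again at least $10\ln k-40$.

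There are $2k^2$ pairs $(I,\theta)$, so at most $2e^{40}k^{-6}Q\le Q$ placements are exceptional.

\medskip\noindent\textbf{The other placements.}
Let $t=(t_1<\dots<t_{k-1})$ list the serial numbers of the queries that find the first $k-1$ nuts. By running the strategy, we can recover these nuts from $t$, and hence also the level $z$ of the last nut. The last nut is found by the $w_z$-th query at level $z$. Therefore $(t,w_z)$ determines $P$.

Put $\kappa=M\eta(k-1)/k\in[\frac12,2]$. If $\omega_1\ge1+a\eta$, then by \eqref{budget} there are at most $hk^2(1-aM\eta/k)$ queries. So the placements with $\omega_1\ge1+a\eta$ produce at most $e^{-a\kappa}Q/h$ different vectors $t$.

Suppose that $P$ is not exceptional. If $z\ge\ell$, then we can take $a=-20$, and $|w_z-hk\rho_z|\le20hK$ leaves at most $41hK$ values of $w_z$ for each $t$. This gives $O(KQ)$ placements.

If $z<\ell$, then $\omega_z\ge\rho_z-20\eta\ge1-22\eta$. So $1+a\eta\le\omega_z<1+(a+1)\eta$ for an integer $a\ge-22$. For a given $a$, there are at most $2hK$ values of $w_z$, and $\omega_1\ge\omega_z\ge1+a\eta$. This gives at most $\sum_{a\ge-22}2KQe^{-a\kappa}=O(KQ)$ placements.
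\end{proof}

\subsection{A limit problem for the searcher}\label{plansec}

We turn to Proposition~\ref{searcher}. From now on $k$ is large, and all depths are multiplied by $k$. The searcher can dig $hk$, and the total depth of the placement is $k-\xi$ with $0\le\xi\le k\eps$. Until the last step of the proof, the nuts are in different holes, at depths $y=(y_1,\dots,y_k)$.

We first remove $n$ and $h$ from the problem. What remains is a game in which the searcher predicts the depths, revealed to her in random order.

Call a probability density $g$ on $(0,\infty)$ \emph{admissible} if it is nonincreasing, left-continuous, bounded by $k$, and $k^2$-Lipschitz on $(0,\frac12]$. The measure $-u\dd g(u)$ is then a probability measure, and a random variable $D$ with this law satisfies
\begin{equation}\label{khinchin}
\E\,\frac{\one_{u\le D}}{D}=g(u)\qquad(u>0).
\end{equation}
This is Khinchin's representation of $g$ as a mixture of uniform densities.

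\begin{Def}
A \textbf{plan} draws a random seed, which includes a number $d\in(0,1]$, and then plays $k$ rounds. In round $i$, depending on the seed and on the depths $Y_1,\dots,Y_{i-1}$ received so far, it either gives up or selects an interval $\Pi_i$ of length $b_i$, of one of two kinds.
\begin{itemize}
\item A \textbf{new probe} is $(0,D]$, where $D$ is drawn independently from the law $-u\dd g(u)$ for an admissible $g$. We say that the plan \textbf{plays} $g$.
\item A \textbf{continuing probe} is $(d,d+b_i]$, where $1/k\le b_i\le k$.
\end{itemize}
No new probe may follow a continuing one. Let $F$ be the set of rounds with $\Pi_i=(0,d]$, and let $U$ be the set of rounds with a continuing probe. The run is \textbf{supplied} if it does not give up and $|F|\ge4\sum_{i\in U}1/b_i$. The \textbf{score} of the plan against $y$ is
\[
\sigma(y)=e^k\,\E\Big[\one_{\mathrm{supplied}}\prod_{i=1}^k\frac{\one_{Y_i\in\Pi_i}}{b_i}\Big],
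\]
where $Y_1,\dots,Y_k$ are the depths of the nuts in a uniform random order.
\end{Def}

By \eqref{khinchin}, a plan that only plays densities $g_1,\dots,g_k$ has score $e^\xi\,\E\prod_ie^{Y_i}g_i(Y_i)$.

\begin{Lemma}\label{transfer}
If $h$ and $n/h$ are large in terms of $k$, then every plan yields a searching strategy which, against every placement in $k$ different holes, wins with probability at least
\[
\frac{\sigma(y)-1}{100\sqrt k}\;k!\,(h/n)^k .
\]
\end{Lemma}

\begin{proof}
The searcher orders the holes randomly and follows the plan, feeding it the depths that she finds. For a new probe $(0,D]$, she digs unopened holes to depth $D$, one after the other, until a nut appears. The holes that she leaves at depth $d$ without success in the rounds of $F$ form her \emph{stock}. For a continuing probe, she takes unused holes from the stock in order and deepens each by $b_i$, until a nut appears.

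Let $0<\beta<1/k$. Given the seed and $Y$, the lengths $b_i$ are independent, and admissibility gives
\[
\E[1/b_i]\le k,\qquad \E\big[\one_{b_i\notin[\beta,1/\beta]}/b_i\big]\le(k^2+1)\beta .
\]
So we can fix $\beta=\beta(k)$ such that the runs with some $b_i\notin[\beta,1/\beta]$ contribute at most 1 to $\sigma(y)$.

Fix all the internal randomness of the plan. Consider an order $\pi$ of the nuts for which the run is supplied, and $Y_i\in\Pi_i$ and $b_i\in[\beta,1/\beta]$ for all $i$. Call a vector $x$ of $k$ positive integers \emph{feasible} if
\[
\sum_ib_ix_i\le hk,\qquad\sum_{i\in U}x_i\le\sum_{i\in F}(x_i-1).
\]
Then $\sum x_i\le hk/\beta\le n$. The prescription that round $i$ ends in the $x_i$-th hole tried names $k$ different positions in the order of the holes. With probability at least $n^{-k}$, nut $\pi(i)$ is at the $i$-th of these positions for every $i$. In this case the search follows the prescription, because the nuts belonging to $U$ lie below depth $d$ and are not noticed earlier. So the searcher wins. Different pairs $(\pi,x)$ give different courses of the search, hence disjoint events.

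It remains to count the feasible vectors. Let $h'=hk-k(k+2)/\beta$. The simplex $\{t\in\mathbb R_+^k:\sum b_it_i\le h'\}$ has volume $h'^k/(k!\prod b_i)$. The fraction of it on which $\sum_Ut_i\le\sum_Ft_i$ equals
\[
\Pr\Big(\sum_{i\in U}\tau_i/b_i\le\sum_{i\in F}\tau_i/d\Big),
\]
where the $\tau_i$ are independent exponential variables with mean 1. This is 1 if $U$ is empty. Otherwise $F$ is nonempty. The left side is at most $|F|/2$ with probability at least $\frac12$ by Markov's inequality. Independently, the right side is at least $|F|/2$ with probability at least $\frac18$ by the Paley--Zygmund inequality. So the fraction is at least $\frac1{16}$.

For $t$ in this part of the simplex, $x_i=\lceil t_i\rceil+(k+1)\one_{i\in F}$ is feasible, and each $x$ comes from a set of volume at most 1. For large $h$, there are therefore at least $(hk)^k/(32\,k!\prod b_i)$ feasible vectors. Summing over $\pi$ and averaging over the randomness of the plan, the winning probability is at least $\frac1{32}(hk/n)^ke^{-k}(\sigma(y)-1)$. Finally, $(k/e)^k\ge k!/(e\sqrt k)$.
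\end{proof}

\subsection{Irregular placements}\label{testsec}

We give two plans which score more than $k^2$ unless the depths resemble a sample from the density $e^{-u}$. The resemblance is measured in two ways.

Let $m=\lceil k/2\rceil$ and $m'=k-m$. Let $A$ be the set of the first $m'$ nuts in the random order, and $B$ the set of the other $m$. Put $\delta=k^{-3/4}$ and $T=\frac1{20}\ln k$, and let $\|\cdot\|$ be the norm of $L^1[0,T]$. Define
\[
f(u)=\frac1\delta\int_u^{u+\delta}e^{-t}\dd t,\qquad f_A(u)=\frac{\#\{i\in A:u<y_i\le u+\delta\}}{|A|\,\delta},
\]
and define $f_B$ in the same way.

Next, for a small absolute constant $0<\alpha\le1/4000$, consider the sawtooth function
\[
\psi(t)=\begin{cases}\alpha e^t(t+\eta)&\text{if }-\eta\le t\le0,\\ \alpha e^t(t-\eta)&\text{if }0<t\le\eta,\\0&\text{otherwise.}\end{cases}
\]
Its only discontinuity is a drop of $2\alpha\eta$ at 0. It satisfies $|\psi|\le2\alpha\eta$ and $\int e^{-t}\psi(t)\dd t=0$, and $|\psi'|\le2\alpha$ on each piece. Let $p$ be the symmetric triangular probability density on $J=[0.98,0.99]$, and set
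\[
\Lambda_i(t)=\prod_{j\le i}\big(1+\psi(Y_j-t)\big),\qquad Z_i=\int\Lambda_i(t)p(t)\dd t,\qquad p_i=\frac{\Lambda_i\,p}{Z_i}.
\]
Since $p$ is bounded and Lipschitz on $\mathbb R$, for every $u$ we have
\[
\int\ln\big(1+\psi(t)\big)p(u-t)\dd t\ge\int\psi(t)\big(p(u-t)-e^{-t}p(u)\big)\dd t-\int\psi(t)^2p(u-t)\dd t\ge-C\alpha\eta^3 .
\]
By Jensen's inequality, $\ln Z_i\ge-C\alpha k\eta^3=-C\alpha\ln k$. We fix $\alpha$ so small that, for every sequence of depths,
\begin{equation}\label{Z}
Z_i\ge k^{-0.01}\qquad(0\le i\le k).
\end{equation}

Let $\mathcal G$ be the event that
\[
\|f_A-f\|\le k^{-0.11},\qquad\|f_B-f\|\le k^{-0.11},\qquad\max_{i\le m'}\,\sup_{t\in J}\Lambda_i(t)\le k^{0.01}.
\]
It depends only on the first $m'$ nuts and their order. Call $y$ \textbf{regular} if $\Pr(\mathcal G)\ge\frac12$.

\begin{Lemma}\label{tests}
For large $k$, there are two plans such that against every $y$ that is not regular, at least one of them has score greater than $k^2$.
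\end{Lemma}

\begin{proof}
We define the plans and show that if both scores are at most $k^2$, then $\Pr(\mathcal G)=1-o(1)$.

\medskip\noindent\textbf{The first plan} plays $e^{-u}$ in the first $m'$ rounds. Then it computes
\[
\chi=\one_{[0,T]}\operatorname{sign}(f_A-f),\qquad\phi(u)=\frac12\int_{u-\delta}^u\chi(t)\dd t,
\]
and in the remaining rounds it plays $e^{-u+\phi(u)}/\gamma$, where $\gamma$ is the normalizing constant. This is admissible, since $\phi$ is 1-Lipschitz and $|\phi|\le\delta/2$. We have
\[
\ln\gamma\le\frac\delta2\int\chi f+\delta^2,\qquad\sum_{i\in B}\phi(y_i)=\frac{m\delta}2\int\chi f_B,\qquad\int\chi\,(f_B-f)\ge\|f_A-f\|-\|f_A-f_B\|.
\]
So by Jensen's inequality,
\[
2\ln k\ge\ln\sigma(y)\ge\frac{m\delta}2\big(\E\|f_A-f\|-\E\|f_A-f_B\|\big)-1 .
\]
For each $u$, the variables $f_A(u)$ and $f_B(u)$ have a common mean $\bar f(u)$, and $\int\bar f\le1$. A hypergeometric variable has variance at most its mean, so both variances are at most $\bar f(u)/(m'\delta)$. The Cauchy--Schwarz inequality gives $\E\|f_A-f_B\|\le2\sqrt{T/(m'\delta)}$. Hence $\E\|f_A-f\|$ and $\E\|f_B-f\|$ are $O(k^{-1/8}\sqrt{\ln k})$. By Markov's inequality, the first two conditions of $\mathcal G$ hold with probability $1-o(1)$.

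\medskip\noindent\textbf{The second plan} chooses $i\in\{1,\dots,k\}$ and $d\in[0.9,1]$ uniformly. With $q=1000$, it plays the density proportional to $e^{-u}(1+\psi(u-d))^q$ in the first $i$ rounds, and $e^{-u}$ afterwards. This is admissible because $4q\alpha\le1$. From $(1+\psi)^q\le1+q\psi+q^2\psi^2$, the normalizing constant is at most $1+8q^2\alpha^2\eta^3\le1+\eta^3$, so its $i$-th power is at most $k$. Therefore $\sigma(y)\le k^2$ implies
\[
\E\sum_{i=1}^k\int_{0.9}^1\Lambda_i(t)^q\dd t\le k^4 .
\]
As a function of $t$, $\ln\Lambda_i(t)^q$ has only upward jumps, and between them its derivative is at least $-k$. So if $\Lambda_i(t)>k^{0.01}$ for some $t\in J$, then the integral of $\Lambda_i^q$ over $[t,t+1/k]$ is at least $k^9/e$. Thus the third condition of $\mathcal G$ fails with probability at most $ek^{-5}$.
\end{proof}

\subsection{Regular placements}\label{mainplansec}

Let
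\[
\lambda=\max\Big\{k\eps,\ \frac{600}{\alpha K}\Big\}.
\]
Then $\xi\le\lambda$. Under the assumptions of Proposition~\ref{searcher}, with $k_0$ chosen after $\lambda_0$, we also have $k^{-0.68}\le\lambda\le\lambda_0$.

\begin{Lemma}\label{mainplan}
If $\lambda_0$ is small enough and $k$ is large enough, then there is a plan with score at least $c\sqrt k/\lambda$ against every regular $y$.
\end{Lemma}

The plan has three phases. The first builds a stock at a random depth $d$. The second collects all but $O(\ln k)$ of the other nuts. The third uses the stock to steer the sum of the depths, so that the last nut lies within $O(\lambda)$ below $d$.

In the first phase, simply playing $e^{-u}(1+\psi(u-d))$ would multiply the score by $Z_{m'}$, and \eqref{Z} allows this to be a negative power of $k$. So the searcher also cancels the part of her distortion that could be predicted from the depths alone. The insider in Kyle's market model \cite{Kyle} hides in a similar way.

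\begin{proof}
Let $a_0=0$ and $a_r=2\lambda(3/2)^{r-1}$ for $r\ge1$. Let $L$ be the largest index with $a_L\le1$. Then $a_L>\frac23$ and $L\le2\ln k$. By the choice of $\lambda_0$, we may assume that $L$ exceeds any given absolute constant. The seed is a number $d$ with density $p$.

\medskip\noindent\textbf{Phase 1: the first $m'$ rounds.}
In round $i$, the plan gives up if $\sup_J\Lambda_{i-1}>k^{0.01}$. Otherwise it plays the density $g_i$ proportional to
\[
\tilde g_i(u)=e^{-u}\,\frac{1+\psi(u-d)}{1+\psi_i(u)},\qquad\text{where }\ \psi_i(u)=\int\psi(u-t)\,p_{i-1}(t)\dd t .
\]
By \eqref{Z}, $p_{i-1}=O(k^{0.02})$. Since $\int|\psi|=O(\eta^2)$ and $\psi$ has total variation $O(\eta)$, the function $\psi_i$ is bounded by $O(k^{0.02}\eta^2)$ and has Lipschitz constant $O(k^{0.02}\eta)=o(1)$. Hence $\tilde g_i$ is decreasing. It equals $e^{-u}$ on $(0,\frac12]$. Writing $\Delta_i(u)=\psi(u-d)-\psi_i(u)$, we have
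\[
e^u\tilde g_i=1+\Delta_i-\frac{\psi_i\Delta_i}{1+\psi_i},\qquad\int e^{-u}\Delta_i=0,\qquad\int|\Delta_i|=O(\eta^2).
\]
So $\int\tilde g_i=1+O(k^{0.02}\eta^4)=1+o(1/k)$, and $g_i$ is admissible. Also $1+\psi_i(Y_i)=Z_i/Z_{i-1}$ and $Z_0=1$. Therefore, on $\mathcal G$,
\begin{equation}\label{phase1}
p(d)\prod_{i\le m'}e^{Y_i}g_i(Y_i)\ge\frac{p(d)\Lambda_{m'}(d)}{2Z_{m'}}=\frac12\,p_{m'}(d).
\end{equation}

We now check the size of the stock. Fix $d$ and an order in $\mathcal G$. Weight the law of each $D_i$, $i\le m'$, by $\one_{Y_i\le D_i}/(D_i\,g_i(Y_i))$. By \eqref{khinchin}, this gives a probability measure under which the $D_i$ are independent. If $Y_i\le d$, then the event $D_i=d$ has weighted probability
\[
\frac{\tilde g_i(d)-\tilde g_i(d+)}{\tilde g_i(Y_i)}\ge\frac{2\alpha\eta\,e^{-d}}{1+\psi_i(d)}\ge\frac{\alpha\eta}2 .
\]
The number of such $i$ is at least $m'\int_0^{1/2}f_A\ge m'/3\ge k/7$. So the number of rounds $i\le m'$ with $D_i=d$ has mean at least $\alpha K/14\ge36/\lambda$. By Chebyshev's inequality, it is at least $18/\lambda$ with probability at least $\frac12$. We will have $\sum_U1/b_i\le4.5/\lambda$, so the requirement that the run is supplied costs at most a factor of 2 in the score.

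\medskip\noindent\textbf{Phase 2: until $L$ nuts remain.}
When $r$ nuts remain, let $S_r$ be $k$ minus the sum of the depths received. This is $\xi$ plus the sum of the remaining depths. For $r=m,m-1,\dots,L+1$, the plan gives up if $S_r<1$, and otherwise it plays the admissible density $r(S_r-u)_+^{r-1}/S_r^r$. The value of this density at the next depth is $rS_{r-1}^{r-1}/S_r^r$. So if $S_L\ge1$, the product over this phase is
\begin{equation}\label{phase2}
\frac{m!}{S_m^m}\cdot\frac{S_L^L}{L!}\ \ge\ \sqrt k\,e^{-S_m}\,\frac{S_L^L}{L!},
\end{equation}
because $m!\,e^S/S^m\ge m!\,(e/m)^m\ge\sqrt{2\pi m}$ for all $S>0$.

\medskip\noindent\textbf{Phase 3: the last $L$ rounds.}
The plan rounds $S_L$ up to a multiple $s$ of $\lambda$, and gives up unless $s\in[L,L+\sqrt L]$. It sets $R_L=s-Ld$, so that
\[
a_L\le0.01L\le R_L\le0.021L\le T-1 .
\]
When $r$ nuts remain, it uses the continuing probe of length $R_r-a_{r-1}$. If the received depth $u_r$ is outside the probe, it gives up. Otherwise it sets $R_{r-1}=R_r-(u_r-d)$.

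By induction $R_r\ge a_r$. So the length of the probe is at least $a_r/3\ge2\lambda/3$, and the reciprocals of the lengths sum to at most $\sum_{r\ge1}3/a_r=4.5/\lambda$, as promised. Let
\[
V_s=\one_{s-\lambda<S_L\le s}\ \prod_{r=1}^L\frac{e^{u_r}\,\one_{0<u_r-d\le R_r-a_{r-1}}}{R_r-a_{r-1}},
\]
where the product is 0 if some depth misses its probe. We claim that on $\mathcal G$ there is a set of \emph{good} values of $d$, of $p_{m'}$-measure at least $\frac12$, such that
\begin{equation}\label{phase3}
\E_B\,V_s\ge\frac1{100}\qquad\text{for every good $d$ and every $s\in\lambda\mathbb Z\cap[L,L+\sqrt L]$.}
\end{equation}
Here $\E_B$ is the expectation over the order of $B$.

\medskip\noindent\textbf{The good values of $d$.}
Let $\Delta(u)=|e^uf_B(u)-1|\,\one_{[0,T]}(u)$. On $\mathcal G$, we have $\int\Delta\le e^Tk^{-0.11}+T\delta\le2k^{-0.06}$. Call $d\in J$ good if the average of $\Delta$ over every interval containing $d$ is at most $k^{-0.01}$. By the Hardy--Littlewood maximal inequality, the other points of $J$ have Lebesgue measure $O(k^{-0.05})$. As $p_{m'}=O(k^{0.02})$, their $p_{m'}$-measure is $o(1)$.

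Fix a good $d$. Let $\mu$ be the measure with an atom of mass $e^{y_i}/m$ at $y_i$ for each $i\in B$. By the definition of $f_B$,
\[
\int_d^{d+(t-\delta)_+}e^uf_B(u)\dd u\ \le\ \mu(d,d+t]\ \le\ e^\delta\int_{d-\delta}^{d+t}e^uf_B(u)\dd u .
\]
Deleting at most $L$ nuts removes mass at most $Le^T/m\le\delta$ from $[0,T]$. Put $\zeta=2k^{-0.01}$, and note that $\delta=o(\zeta\lambda)$. It follows that every measure $\mu'$ obtained from $\mu$ by deleting at most $L$ nuts satisfies
\begin{equation}\label{equi}
\big|\mu'(d,d+t]-t\big|\le\zeta(t+\lambda)\qquad(0\le t\le T-1).
\end{equation}

\medskip\noindent\textbf{Proof of \eqref{phase3}.}
Fix $s$, and hence $R_L$. Each ordered $L$-tuple of different nuts of $B$ comes last with probability at least $m^{-L}$. So $\E_BV_s$ is at least an iterated sum over $u_L,\dots,u_1$. In this sum, $u_r$ runs over the unused nuts in its probe, and its weight is its $\mu$-mass divided by the length of the probe. The last depth $u_1$ is further restricted by $s-\lambda<S_L\le s$.

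For $r\ge2$, the weights have total at least $1-3\zeta$, by \eqref{equi}. After normalizing them, we may regard $u_L,\dots,u_2$ as a random process. Again by \eqref{equi}, the conditional distribution function of $u_r$ is within $O(\zeta)$ of the uniform one on the probe. So the conditional mean of $u_r-d$ is at least $0.4(R_r-a_{r-1})$, and
\[
\E\Big[\frac{R_{r-1}}{a_{r-1}}\ \Big|\ u_L,\dots,u_{r+1}\Big]\le0.9\,\frac{R_r}{a_r}+0.4 .
\]
Since $R_L/a_L\le L$, we get $\E[R_1/a_1]\le4+0.9^{L-1}L\le5$. Thus $R_1\le20\lambda$ with probability at least $\frac12$.

We have $S_L=\xi+\sum u_r=s+\xi-R_1+(u_1-d)$. So the restriction on the last depth reads
\[
R_1-\xi-\lambda<u_1-d\le R_1-\xi .
\]
This interval of depths lies inside the last probe $(d,d+R_1]$, because $R_1\ge2\lambda\ge\xi+\lambda$. If $R_1\le20\lambda$, then by \eqref{equi} the unused nuts in it have mass at least $\lambda-42\zeta\lambda\ge\lambda/2$, and so weight at least $\frac1{40}$. Altogether $\E_BV_s\ge(1-3\zeta)^{L-1}/80\ge\frac1{100}$.

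\medskip\noindent\textbf{The score.}
Distribute the factor $e^k$ in the score among the phases according to
\[
e^k=\prod_{i\le m'}e^{Y_i}\cdot e^{S_m-S_L}\cdot e^\xi\prod_{r=1}^Le^{u_r}.
\]
If $V_s\ne0$, then $L-1\le S_L\le L+\sqrt L$, and Stirling's formula gives $e^{-S_L}S_L^L/L!\ge c/\sqrt L$. So \eqref{phase1}, the estimate of the stock and \eqref{phase2} give
\[
\sigma(y)\ge\frac{c\sqrt k}{\sqrt L}\ \E\Big[\one_{\mathcal G}\int_{\text{good }t}p_{m'}(t)\sum_s\E_B\big[V_s\mid d=t\big]\dd t\Big].
\]
There are at least $\sqrt L/(2\lambda)$ values of $s$, and $\Pr(\mathcal G)\ge\frac12$. By \eqref{phase3}, $\sigma(y)\ge c\sqrt k/\lambda$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{searcher}]
The searcher uses four strategies, each with probability $\frac14$. Three of them come, through Lemma~\ref{transfer}, from the plans of Lemmas~\ref{tests} and~\ref{mainplan}. The fourth is the strategy of Lemma~\ref{parallel}.

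Suppose that the nuts are in different holes. Since $k^2\ge\sqrt k/\lambda$, one of the three plans has score at least $c\sqrt k/\lambda$. So she wins with probability at least $(c/\lambda)\,k!\,(h/n)^k$.

If fewer than $k$ holes are occupied, then the fourth strategy wins with probability at least $(h_0/n)^{k-1}$. This exceeds the same bound when $h$ and $n/h$ are large in terms of $k$. Finally, $1/\lambda\ge\frac\alpha{600}\min\{K,1/(k\eps)\}$.
\end{proof}

\section{Concluding remarks}

Theorem~\ref{main} gives the order of the price of extremality, but we did not optimize the constants, and they say nothing useful for small $k$. In particular, the exact value of Cs\'oka's extremal double limit game for two nuts is not determined here. Two further questions seem natural.

\begin{Question}
Does $v_X/(Kv)$ converge if first $h$ and $n/h$, and then $k$, tend to infinity?
\end{Question}

\begin{Question}
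Proposition~\ref{hider} holds for every $h\ge1$, while our searcher needs a large $h$ to build her stock. How large must $h$ be, as a function of $k$, for $v_X/v$ to have order $K$ when $n\to\infty$?
\end{Question}

\begin{thebibliography}{9}

\bibitem{AFLC} S. Alpern, R. Fokkink, T. Lidbetter and N. S. Clayton, A search game model of the scatter hoarder's problem, \emph{J. R. Soc. Interface} 9 (2012), 869--879.

\bibitem{Cs} E. Cs\'oka, Limit theory of discrete mathematics problems, arXiv:1505.06984.

\bibitem{CL} E. Cs\'oka and T. Lidbetter, The solution to an open problem for a caching game, \emph{Naval Res. Logist.} 63 (2016), 23--31.

\bibitem{JMSZ} \'A. J\'anosik, Cs. Mikl\'os, D. G. Simon and K. Z\'olomy, Discrete and continuous caching games, arXiv:2310.13777.

\bibitem{Kyle} A. S. Kyle, Continuous auctions and insider trading, \emph{Econometrica} 53 (1985), 1315--1335.

\bibitem{P} D. P\'alv\"olgyi, All or nothing caching games with bounded queries, arXiv:1702.00635.

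\end{thebibliography}

\end{document}
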